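# AIC for the graphical Lasso with nearly $n^2$ effective parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AIC of Ninomiya and Kawano for the Lasso was derived with the number of parameters fixed, and the reason for its success with many parameters was left open. We give an answer for the Gaussian graphical model. Let $d$ be the sum of the sample size $n$, the number of variables, the Kullback-Leibler risk and the bias of the log-likelihood. For every covariance matrix, the criterion estimates the Kullback-Leibler loss with error $o_P(d)$ as long as $d$ is smaller than $n^2$ by a power of $\log n$. No sparsity, eigenvalue or irrepresentability condition is placed on the truth or on the fit. The order $n^2$ cannot be improved, and the conclusion is false for some other convex penalties. What protects the Lasso is that its penalty is polyhedral. To exploit this, we construct a map from functions of a Wishart matrix to functions of a Gaussian matrix that nearly preserves positivity in every dimension. The same map yields a Gaussian approximation for linear programs.

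**MSC 2020 subject classifications:** Primary 62H22, 62J07; secondary 62B10, 60F05.

**Keywords and phrases:** Extension complexity, information criterion, invariance principle, Kullback-Leibler divergence, tuning parameter, Wishart matrix.

## 1. Introduction

The graphical Lasso (Yuan and Lin 2007; Friedman, Hastie and Tibshirani 2008) estimates the precision matrix of $q$ Gaussian variables from $n$ observations by an $\ell_1$-penalized likelihood. It is often used with $q$ much larger than $n$, and its accuracy then depends heavily on the regularization parameter $\lambda$.

In Gaussian linear regression, the size of the active set gives an unbiased risk estimate for the Lasso under any design (Efron et al. 2004; Zou, Hastie and Tibshirani 2007), and its fluctuations are understood (Bellec and Zhang 2021). Flynn, Hurvich and Simonoff (2013) studied the efficiency of AIC-type selectors in regressions of growing dimension. In regression, however, the Lasso uses at most $n$ effective parameters. The graphical Lasso uses at least $q$.

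For the graphical model, some selectors aim at recovering the graph (Foygel and Drton 2010; Liu, Roeder and Wasserman 2010; Lyu, Kolar and Aragam 2026). Others aim at the Kullback-Leibler loss. Vujačić, Abbruzzo and Wit (2015) and Abbruzzo et al. (2014) proposed closed-form estimates of this loss, supported by expansions and simulations. Ninomiya and Kawano (2016) derived an AIC for the Lasso in natural exponential families, including this one. Its penalty term is a trace of information matrices on the active set. Their theory fixes the dimension, and they asked why the criterion remains effective when the dimension is large.

Our aim is to answer this question for the graphical Lasso without assumptions on the covariance matrix. Let $d$ be the sum of $n$, $q$, the risk, and the bias that the AIC is meant to correct. Theorem 2 states that the AIC, up to a term free of $\lambda$, is within $\epsilon d$ of the loss with probability at least $1-\epsilon$, where
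$$\epsilon=(K\log n)^K(d/n^2)^{1/1000}$$
and $K$ is an absolute constant. The fitted matrix may have hubs and unbounded eigenvalues.

The difficulty is that the criterion estimates the Fisher information through the sample covariance matrix. When $q\gg n$ this matrix has low rank, and it is far from its Gaussian limit, which is accurate in total variation only when $q^3\ll n$ (Bubeck et al. 2016). Some convex estimators exploit the low rank, and for them the criterion fails. We show that the Lasso cannot exploit it, because its optimality conditions factor through a moderate number of nonnegative scalar functions.

This type of factorization is due to Yannakakis (1991). Testing it against a signed kernel is a method for proving lower bounds on linear programs (Chan et al. 2016). The closest such work is Fawzi (2021), who used hypercontractivity to show that small linear programs cannot approximate the semidefinite cone. Our kernel must lose only a factor $1+o(1)$. We obtain it from a multiplicative variant of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010).

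Section 2 describes the model and the criterion. The kernel is constructed in Section 3 and used in Section 4 to evaluate the bias. Section 5 gives examples, including two that show the limits of the result. Extensions and a discussion follow in Sections 6 and 7.

## 2. Setting and assumptions

Let $z_1,\dots,z_n$ be independent $\mathrm N_q(0,\Sigma)$ vectors, $n\ge2$, and let $S=\sum_iz_iz_i^{\mathrm T}/n$. For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. We write $|\cdot|_1$, $\|\cdot\|$ and $\|\cdot\|_*$ for the entrywise $\ell_1$, operator and nuclear norms, and $\|\cdot\|_r$ for the $L^r$ norm. The letter $K$ denotes absolute constants, and $a\lesssim b$ means $a\le Kb$.

The estimator and its inverse are
$$\hat C=\operatorname*{argmin}_{C\succ0}\{\operatorname{tr}(SC)-\log\det C+\lambda|C|_1\},\qquad W=\hat C^{-1}.\tag{1}$$
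Call the space of symmetric matrices that vanish wherever $\hat C$ does the active space. Let $\{D_j\}$ be a basis of it with $\operatorname{tr}(WD_jWD_l)=\delta_{jl}$. Up to an additive constant, criterion (13) of Ninomiya and Kawano (2016) is
$$\mathrm{AIC}_\lambda=n\{\operatorname{tr}(S\hat C)-\log\det\hat C\}+2\tau,\qquad\tau=\sum_j\operatorname{tr}(SD_jSD_j).\tag{2}$$
Indeed, $\tau$ is the trace of the information at $S$ times the inverse of the information at $W$, both restricted to the active space. The formula makes sense also when $q>n$.

Twice the Kullback-Leibler loss for a sample of size $n$, and the optimism of the log-likelihood, are
$$T=n\{\operatorname{tr}(\Sigma\hat C)-\log\det(\Sigma\hat C)-q\},\qquad\Omega=n\langle\Sigma-S,\hat C-\Sigma^{-1}\rangle.$$
The bias in the definition of the AIC is $\mathrm E\Omega$. With $c_0=n\{\operatorname{tr}(S\Sigma^{-1})+\log\det\Sigma\}$, which is free of $\lambda$, we have
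$$\mathrm{AIC}_\lambda-c_0-T=2\tau-\Omega.\tag{3}$$
Put $d=n+q+\mathrm ET+\mathrm E\Omega$. We assume only

(C1) $\Sigma$ is positive definite and $\lambda>0$;

(C2) $d\le n^2/(K_1\log n)^{K_1}$, where $K_1$ is a sufficiently large absolute constant.

From now on we standardize. We multiply $S$ and $W$ on both sides by $\Sigma^{-1/2}$, and $\hat C$ and $D_j$ by $\Sigma^{1/2}$, keeping their names. This leaves $T$, $\Omega$ and $\tau$ unchanged. Let $\Delta=\hat C-I$, and let $\psi=\psi(S)$ be the minimum value in (1) minus $\operatorname{tr}S$. A prime marks a quantity computed from a second positive semidefinite matrix $S'$. The following expressions are proved in the appendix.

(R1) There are $2q^2$ pairs of functions $0\le c_a\le q$ and $0\le s_a\le2$ such that
$$\psi-\psi'+\langle\Delta,S'-S\rangle=\sum_ac_a(S)s_a(S')+\{\operatorname{tr}(\hat CW')-\log\det(\hat CW')-q\}.$$
Moreover, $D=\hat C-\hat C'$ satisfies $0\le\operatorname{tr}(DWDW')\le-\langle D,S-S'\rangle$.

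(R2) We have $\operatorname{tr}(S\hat C)\le q$ and $\tau\le q^2$. If $S$ depends smoothly on a Euclidean variable, then $\hat C$ is locally Lipschitz in it, and almost everywhere $\mathrm d\psi=\langle\Delta,\mathrm dS\rangle$ and $\mathrm d\hat C=-\sum_j\langle D_j,\mathrm dS\rangle D_j$.

(R3) We have $\mathrm E\Omega\ge0$, $\mathrm E|\Omega|\lesssim d$, $\mathrm E|\Delta|\lesssim d/n$ and $\mathrm E\|\Delta\|_*\lesssim d/\sqrt n$.

(R4) We have $\mathrm E|S^{1/2}\Delta S^{1/2}|+\mathrm E|S^{1/2}\Delta|\lesssim d/n$.

## 3. Gaussian approximation

In this section $N$ and $m$ are arbitrary. Let $\mathbb S$ be the space of symmetric $N\times N$ matrices and $\Gamma$ a standard Gaussian vector in $\mathbb S$. Let $g$ be an $N\times m$ standard Gaussian matrix with columns $g_i$, and put $Y=(gg^{\mathrm T}-mI)/\sqrt{2m}$. Both $Y$ and $\Gamma$ have identity covariance. Fix $k\ge1$ and $0<\delta\le1/2$ such that, for a large $K$,
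$$m\ge Kk^{15}\delta^{-6}.\tag{4}$$
Let $r$ be $\lceil4k\rceil$ plus a large absolute integer, and put
$$\rho=1-\delta,\qquad J=\lceil4r/\delta\rceil,\qquad A=16r\sqrt{J/\delta},\qquad\alpha=A\sqrt{2/m}.$$

We use Gaussian hypercontractivity (Janson 1997, Chapter 5): a Hilbert-space-valued chaos $h$ of order $l$ satisfies $\|h\|_s\le(s-1)^{l/2}\|h\|_2$ for $s\ge2$. By duality, if $0\le f\le1$ has mean $\mu$, its component $f^{(2j)}$ of order $2j$ satisfies
$$\|f^{(2j)}\|_2\le r^j\mu^{1-1/r}\le er^j(\mu+e^{-r}).\tag{5}$$
The notation $:\!\cdot\!:$ stands for Wick ordering, which replaces each monomial in standard Gaussian variables by the corresponding Hermite polynomial.

**The map.** Let $p_j$ be a homogeneous polynomial of degree $j$ on $\mathbb S$. For $j\le l\le m$,
$$\Big\|:\!p_j\Big(\sum_{i\le l}g_ig_i^{\mathrm T}/\sqrt{2m}\Big)\!:\Big\|_2^2\ge\binom lj\frac{|\nabla^jp_j|^2}{m^j},\qquad\|:\!p_j(\Gamma)\!:\|_2^2=\frac{|\nabla^jp_j|^2}{j!}.\tag{6}$$
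For the inequality, keep only the terms that involve $j$ distinct columns. They are orthogonal to each other and to the remaining terms.

A square-integrable function $f$ of $Y$ is invariant under right multiplication of $g$ by orthogonal matrices, and so are its chaos components. Polynomials with this invariance are polynomials in $gg^{\mathrm T}$ (Weyl 1939). Hence $f=\sum_j:\!p_j(gg^{\mathrm T}/\sqrt{2m})\!:$, where $p_j$ is unique for $j\le m$ by (6). Define
$$\mathcal Tf=\sum_{j\le J}\rho^j:\!p_j(\Gamma)\!:.$$
Since $\rho^2\le1-J/m$, (6) shows that $\mathcal T$ is an $L^2$ contraction. We now show that $\mathcal Tf$ is almost nonnegative when $0\le f\le1$.

**Replacing one column.** On polynomials of degree at most $J$, define a Hilbert norm and a test function by
$$[p]^2=\sum_jA^{-2j}|\nabla^jp(0)|^2,\qquad\Psi(p)=[p]^2\exp\{-rp(0)/[p]\},\qquad\Psi(0)=0.$$
With independent copies $\Gamma_i$ of $\Gamma$, define the random operators
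$$\mathcal E_ip(y)={:}p(y+g_ig_i^{\mathrm T}/\sqrt{2m}){:},\qquad\mathcal F_ip(y)={:}p(y+\Gamma_i/\sqrt m){:}.$$

Let $[p]=1$, and let $h$ be $\mathcal E_ip-p$ or $\mathcal F_ip-p$. Taylor's formula gives $h=\sum_{j\ge1}h_j$, where $h_j$ is a chaos of order $2j$ or $j$, respectively. The tensor-valued polynomial $\nabla^jp$ has norm at most $A^j$. Therefore, in both cases,
$$\mathrm E[h_j]^2\le\frac{(2j)!\,A^{2j}}{(j!)^2(2m)^j}\le\alpha^{2j}.$$
It follows that $\|[h]\|_s\le2s\alpha$ for $2\le s\le4r$.

Within distance $1/r$ of $p$, the derivative of $\Psi$ of order $l\le3$ has norm at most $Kr^l\Psi(p)$. Everywhere, $\Psi(p+h)\le e^{2r}(1+[h])^2\Psi(p)$. Thus the remainder of the second-order expansion of $\Psi(p+h)$ is at most
$$K\Psi(p)\{(r[h])^3+e^{2r}(r[h])^{4r}\}.$$
Its expectation is $\lesssim r^3\alpha^3\Psi(p)$, because (4) gives $8\sqrt e\,r^2\alpha\le\sqrt\alpha$.

The linear term of the expansion has mean zero. In the quadratic term, the $h_j$ are uncorrelated, $h_1$ has the same covariance in the two cases, and the other $h_j$ contribute at most $Kr^2\alpha^4\Psi(p)$. Also $\mathrm E\Psi(p+h)\ge\Psi(p)/2$. By homogeneity, for every $p$,
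$$\mathrm E\Psi(\mathcal F_ip)\le(1+Kr^3\alpha^3)\,\mathrm E\Psi(\mathcal E_ip).$$
The operators commute, and $mr^3\alpha^3$ is small by (4). Replacing them one at a time, we obtain for $l\le m$
$$\mathrm E\Psi(\mathcal F_1\cdots\mathcal F_lp)\le2\,\mathrm E\Psi(\mathcal E_1\cdots\mathcal E_lp).\tag{7}$$

**Using positivity.** Choose $l$ with $\delta/2\le1-l/m\le\delta$. Put $\rho_1=\rho\sqrt{m/l}\le\sqrt{1-\delta}$, $\epsilon_0=e^{-r/4}$ and $p=\epsilon_0+\sum_{j\le J}\rho_1^jp_j$. Then
$$\mathcal F_1\cdots\mathcal F_lp(0)=\mathcal Tf+\epsilon_0\quad\text{with}\quad\Gamma=\sum_{i\le l}\Gamma_i/\sqrt l.$$
The function $f_1=\sum_j\rho_1^jf^{(2j)}$ is an Ornstein-Uhlenbeck average of $f$, so it lies in $[0,1]$. The difference between $f_1+\epsilon_0$ and $\mathcal E_1\cdots\mathcal E_mp(0)$ has $L^2$ norm at most $\rho_1^J\le e^{-2r}$.

Condition on $g_1,\dots,g_l$, and put $u=\mathcal E_1\cdots\mathcal E_lp$. Let $\mu$ be the conditional mean of $f_1$, and let $\kappa$ be the conditional $L^2$ norm of the difference just mentioned. Then $\mathrm E\kappa^2\le e^{-4r}$ and $|u(0)-\mu-\epsilon_0|\le\kappa$.

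Apply (5) and (6) to the chaos expansion of $\mathcal E_{l+1}\cdots\mathcal E_mu(0)$ in the last $m-l$ columns. Since $J\le(m-l)/2$, we get
$$(\delta/4J)^{j/2}|\nabla^ju(0)|\le er^j(\mu+e^{-r})+\kappa.$$
By the choice of $A$, it follows that
$$\sum_{j\ge1}A^{-j}|\nabla^ju(0)|\le(e\mu+e^{1-r}+\kappa)/7.$$
Thus $[u]\lesssim1+\kappa$ always, and $[u]\le2u(0)$ when $\kappa\le\epsilon_0/2$. Consequently
$$\mathrm E\Psi(u)\lesssim e^{-r/2}+e^r\epsilon_0^{-2}\,\mathrm E\kappa^2\lesssim e^{-r/2}.$$
For any polynomial, $\Psi$ dominates the squared negative part of its value at $0$. Hence (7) gives $\|(\mathcal Tf)_-\|_2\lesssim e^{-r/4}$, and we have the following result.

**Theorem 1.** *Under (4), for every $N$, the linear contraction $\mathcal T:L^2(Y)\to L^2(\Gamma)$ satisfies*
$$\mathcal T1=\mathcal T^*1=1,\qquad\mathcal TY=(1-\delta)\Gamma,\qquad\mathcal T^*\Gamma=(1-\delta)Y,$$
*and $\|(\mathcal Tf)_-\|_2\le e^{-k}$ whenever $0\le f\le1$.*

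When $N\gg m$, no Markov operator satisfies these identities, because $\mathrm E\|Y\|\gg\mathrm E\|\Gamma\|$. The small negative part is therefore necessary.

## 4. Bias evaluation

By (3), we have to compare $2\tau$ with $\Omega$. We express them as the responses of the estimator to two perturbations of the data, a small random reweighting and the deletion of $m$ observations. Theorem 1 then lets us rotate one perturbation into the other.

Let $k=K_0\log n$. We call a quantity negligible if it is at most $n^Ke^{-k/K}$ with $K$ independent of $K_0$. We fix $K_0$ so large that all such quantities below are at most $1/n$. We often use that a variable with $L^k$ norm at most $\nu$ differs in $L^2$ from its truncation at $\pm e^2\nu$ by at most $\nu e^{2-k}$. Put
$$m=\lfloor(n^2/d)^{1/4}\rfloor\le n^{1/4},\qquad N=n+m,\qquad\gamma=m^{-1/20}.$$
By (C2), $m$ exceeds every fixed power of $Kk$ that we shall need.

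**Two perturbations.** Take numbers $d_1,d_2$ with $d/\gamma\le d_1\le m^{1/6}d$ and $d_1\le d_2\le n^4$, and define
$$Q=\lceil N^2d_2/(md_1)\rceil,\qquad\sigma=\sqrt{2m}/N,\qquad t=\sqrt{2/Q}/\sigma.$$
Then $Q\ge\max(q,2N)$, $\sigma^2d_1\lesssim1/m$ and $d_1/(2d_2)\le t^2\le d_1/d_2$.

Let $g$, $H$ and $U$ be independent. Here $g$ and $H$ are standard Gaussian of sizes $N\times m$ and $N\times Q$, and $U/\sqrt Q$ is the upper left $N\times q$ block of a uniformly distributed $Q\times Q$ orthogonal matrix. Let $P$ be the projection onto the range of $g$, and put $\Pi=I-P$ and $B=HH^{\mathrm T}/Q$. Define
$$G=\sqrt{Q/2}\,(B-I),\qquad Y=-(gg^{\mathrm T}-mI)/\sqrt{2m},$$
$$V_1=\Pi G\Pi,\qquad V_2=-(P-mI/N)/\sigma,\qquad V=tV_1+V_2.$$
Then $\Pi B\Pi=(n/N)I+\sigma V$. We compute the estimator from $S=U^{\mathrm T}\Pi B\Pi U/n$, and put
$$x=\frac{U\Delta U^{\mathrm T}}n,\quad\phi=\frac{\psi-\mathrm E(\psi\mid U)}\sigma,\quad R_1=-\frac{2\langle x,V_1\rangle}{\sigma t},\quad R_2=-\frac{2\langle x,V_2\rangle}\sigma.$$
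The appendix verifies the next two expressions by Gaussian calculations.

(R5) The matrix $S$ has the law of the standardized sample covariance matrix. We have $V_1=G+\xi_1$ and $V_2=Y+\xi_2+\xi_0$, where $\xi_0=-(\operatorname{tr}Y/N)I$ and
$$\|\langle v,\xi_i\rangle\|_k\lesssim km^{-1/2}|v|\qquad(v\in\mathbb S,\ i=1,2).$$

(R6) There is an event $\mathcal G_0$, with $\mathrm P(\mathcal G_0^c)\le\mathrm P(\tau>d_2)+K\gamma$, on which $\tau\le d_2$, $|\Omega|\le d_1$ and
$$|x|+|\phi|\lesssim d_1/n,\qquad|R_1-2\tau|\lesssim k\sqrt{d_1d_2/m},\qquad|R_2-\Omega|\lesssim d_1/\sqrt m.$$

In particular, $|\langle x,V\rangle|=\sigma|t^2R_1+R_2|/2\lesssim\sigma d_1$ on $\mathcal G_0$.

**Local factorization.** We now condition on $U$ and regard everything as a function of $\omega=(Y,G)$. We call $U$ regular if $\mathrm P(\mathcal G_0^c\mid U)$ is below a small absolute constant. Other values of $U$ have probability $\lesssim\mathrm P(\mathcal G_0^c)$. In (8)–(10), $U$ is regular and expectations are conditional on it.

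Fix $\omega_0\in\mathcal G_0$, with corresponding $x_0$ and $\hat C_0$. Let $\mathcal G$ be the part of $\mathcal G_0$ on which $|\langle x_0,V\rangle|\le Kk|x_0|$ and $|\xi_0|\le Kk$. The part removed has negligible probability. Let $\chi$ be the indicator of $\mathcal G$, and put
$$Z=V-\xi_0,\qquad\eta=\sigma\sqrt{d_1}\lesssim m^{-1/2},\qquad\beta=k\sigma d_1/\sqrt m.$$

The left side of (R1) equals $\sigma(\phi-\phi'+\langle x,V'-V\rangle)$. For the pair $(\omega_0,\omega)$ with $\omega\in\mathcal G$, it is $\lesssim\eta^2$, and so is the term in braces in (R1). Hence $y=\hat C_0^{-1/2}\hat C\hat C_0^{-1/2}-I$ satisfies $|y|\lesssim\eta$ on $\mathcal G$.

For $\omega,\omega'\in\mathcal G$, write $\bar y'=(I+y')^{-1}-I$. The term in braces then equals
$$\{\operatorname{tr}y-\log\det(I+y)\}+\{\operatorname{tr}\bar y'+\log\det(I+y')\}+\langle y,\bar y'\rangle.$$
Round the entries of $y$ to multiples of $\eta^2/q$, obtaining $\hat y$. The last display is $|\hat y-\hat y'|^2/2$ plus four inner products of a function of $\omega$ with a function of $\omega'$. In each of these, the product of the two supremum norms is $\lesssim\eta^3\lesssim\sigma\beta$. Furthermore,
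$$(\hat y_{ab}-\hat y'_{ab})^2=\sum_z1\{\hat y_{ab}=z\}(z-\hat y'_{ab})^2$$
is a sum of at most $n^K$ nonnegative products. The terms $\phi$, $\phi'$, $\langle x,\xi_0\rangle$ and $\langle x,\xi_0'\rangle$ are also products, of size $\lesssim\beta$. We conclude that on $\mathcal G\times\mathcal G$,
$$\langle x(\omega),Z(\omega')-Z(\omega)\rangle=\sum_ac_a(\omega)s_a(\omega')+\langle f(\omega),\tilde f(\omega')\rangle.\tag{8}$$
Here there are at most $n^K$ terms, $0\le c_a,s_a\le n^K$, $|f|\lesssim\beta$ and $|\tilde f|\le1$. We set $c_a,s_a,f,\tilde f$ to zero outside $\mathcal G$.

For $\mathcal W\subset\mathcal G$, let $b(\mathcal W)=\mathrm E(1_{\mathcal W}|\langle x,V\rangle|)+\beta$. Integrating (8) over $\mathcal W\times\mathcal G$, and using $|\mathrm E\chi Z|\lesssim1$, gives
$$\sum_a\mathrm E(1_{\mathcal W}c_a)\,\mathrm Es_a\lesssim b(\mathcal W).$$
By (R5), the marginals of $Z$ in unit directions have variance at least $3/4$, bounded fourth moments and $L^k$ norms $\lesssim k$. Since $U$ is regular, $\operatorname{Cov}(Z\mid\mathcal G)\succeq I/4$. Take the covariance of (8) with $Z(\omega')$ given $\omega'\in\mathcal G$, and solve for $x$. Truncating the marginals of $Z$, we obtain on $\mathcal G$
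$$x=\sum_ac_av_a+\mathcal Af,\qquad\sum_a\mathrm E(1_{\mathcal W}c_a)|v_a|\lesssim k\,b(\mathcal W).\tag{9}$$
Here the $v_a$ are fixed vectors with $|v_a|\lesssim k\,\mathrm Es_a$ up to a negligible term. The linear map $\mathcal A$ is fixed, and its Hilbert-Schmidt norm is $\lesssim1$ by Bessel's inequality.

Call an $L^2$ contraction $\mathcal K$ admissible if $\mathcal K1=\mathcal K^*1=1$ and $\mathrm E(c\,\mathcal Ks)\ge-6e^{-k}$ for all functions $0\le c,s\le1$ of $\omega$. Such an operator satisfies $|\mathrm E(c\,\mathcal Ks)|\le\mathrm Ec+12e^{-k}$ when $|s|\le1$.

Suppose that $\|\langle v,\zeta\rangle\|_k\le\nu|v|$ for all $v$, and that $0\le w\le1_{\mathcal W}$. Then
$$|\mathrm E\,w\langle x,\mathcal K\zeta\rangle|\lesssim\nu k\,b(\mathcal W).\tag{10}$$
To see this, insert (9) and truncate each $\langle v_a,\zeta\rangle$. The remaining term is at most $\|f\|_2\|\mathcal A^{\mathrm T}\zeta\|_2\lesssim\beta\nu$.

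**The order of the penalty term.** We first take $d_1=d/\gamma$. Apply (10) with $\mathcal K$ the identity, $\zeta=V_1$, $\mathcal W=\mathcal G$, and $w$ indicating either sign of $\langle x,V_1\rangle$. For regular $U$, this gives
$$\mathrm E(\chi|R_1|\mid U)\lesssim k^2d_1/t\lesssim k^2\sqrt{d_1d_2}.$$
By Markov's inequality and (R6), with $d_*=Kk^4d/\gamma^3$, we have unconditionally
$$\mathrm P(\tau>\sqrt{d_*d_2})\le K\{\mathrm P(\tau>d_2)+\gamma\}.$$
The law of $\tau$ does not depend on $d_2$, so we may iterate, starting from $d_2=n^4\ge\tau$. Each step halves $\log(d_2/d_*)$. After $O(\log\log n)$ steps,
$$\mathrm P(\tau>2d_*)\le k^K\gamma.\tag{11}$$

**Rotation.** We now take $d_1=d_2=2d_*$, which is at most $m^{1/6}d$. Then $\mathrm P(\mathcal G_0^c)\lesssim k^K\gamma$ by (11). Condition again on a regular $U$, and put $\delta=m^{-1/7}$ and $\theta=\gamma^{1/6}$.

Let $\mathcal T$ be the tensor product of the maps of Theorem 1 for $Y$ and $G$; the sign of $Y$ is immaterial. Each factor sends a $[0,1]$-valued function to within $2e^{-k}$ in $L^2$ of another such function. Hence $\|(\mathcal Tc)_-\|_2\le3e^{-k}$ for $0\le c\le1$.

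Let $\mathcal R_\pm$ be composition with the rotation of the two Gaussian matrices by the angle $\pm\theta$. These are positive isometries, so $\mathcal K_\pm=\mathcal T^*\mathcal R_\pm\mathcal T$ are admissible. They satisfy
$$\mathcal K_\pm(Y+tG)=(1-\delta)^2\{\cos\theta\,(Y+tG)\pm\sin\theta\,(G-tY)\}.\tag{12}$$
Let $\mathcal W$ be the part of $\mathcal G$ on which $|\mathcal K_\pm(1-\chi)|\le\theta^2$ for both signs. By Chebyshev's inequality, $\mathrm P(\mathcal W^c)\le3\mathrm P(\mathcal G^c)/\theta^4$.

Multiply (8) by $\chi(\omega')$, apply $\mathcal K_\pm$ in the variable $\omega'$, and evaluate at $\omega$. Integrating against $0\le w\le1_{\mathcal W}$ and using admissibility, we get
$$\mathrm E\,w\langle x,\mathcal K_\pm(\chi Z)\rangle-\mathrm E\,w\langle x,Z\rangle\mathcal K_\pm\chi\ge-K\beta.\tag{13}$$

Replacing $\chi$ by $1$ changes the left side by $\lesssim k^2\theta^2b(\mathcal W)+\beta$. For the second term, this follows from the definition of $\mathcal W$. For the first, insert (9), truncate $\langle v_a,Z\rangle$ at $Kk|v_a|$, and use that for $|s|\le1$, up to negligible terms,
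$$|\mathrm E\,wc_a\mathcal K_\pm\{(1-\chi)s\}|\le\mathrm E\,wc_a\mathcal K_\pm(1-\chi)\le\theta^2\,\mathrm Ewc_a.$$
By (10) and (R5), replacing $Z$ by $Y+tG$ costs a further $Kk^2m^{-1/2}b(\mathcal W)$. The same bounds give $\mathrm E1_{\mathcal W}|\langle x,Y+tG\rangle|\lesssim b(\mathcal W)$.

Now insert (12) into (13), and let $w$ indicate the part of $\mathcal W$ on which $\pm\langle x,G-tY\rangle<0$. Since $\delta\le\theta^2$ and $m^{-1/2}\le\theta^2$, adding the two inequalities gives
$$\mathrm E1_{\mathcal W}|\langle x,G-tY\rangle|\lesssim k^2\theta\,b(\mathcal W)+\beta/\theta.$$
By (10) and (R5) again, the same bound holds for $\langle x,V_1-tV_2\rangle=-\sigma t(R_1-R_2)/2$. On the other hand, (R6) gives
$$b(\mathcal W)\lesssim\sigma\,\mathrm E1_{\mathcal W}(|\Omega|+|R_1-R_2|)+\beta.$$
Here $t^2\ge1/2$, $k^2\theta$ is small, and $\beta/(\sigma\theta)\le k\theta d$. We can therefore absorb the term in $|R_1-R_2|$ and obtain
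$$\mathrm E(1_{\mathcal W}|R_1-R_2|\mid U)\lesssim k^2\theta\{\mathrm E(|\Omega|\mid U)+d\}.$$

On $\mathcal W$, the difference between $R_1-R_2$ and $2\tau-\Omega$ is $\lesssim km^{-1/3}d$. Apply Markov's inequality, average over $U$, and use (R3). This yields
$$\mathrm P(|2\tau-\Omega|>\sqrt\theta\,d)\lesssim k^K\gamma/\theta^4+k^2\sqrt\theta\lesssim k^K\sqrt\theta.$$
Since $\sqrt\theta=m^{-1/240}$, we arrive at the main result.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For all $n\ge2$ and $q\ge1$, every positive definite $\Sigma$ and every $\lambda>0$, the criterion (2) satisfies*
$$\mathrm P\big(|\mathrm{AIC}_\lambda-c_0-T|>\epsilon d\big)\le\epsilon,\qquad\epsilon=(K\log n)^K\Big(\frac d{n^2}\Big)^{1/1000},$$
*where $d=n+q+\mathrm ET+\mathrm E\Omega$.*

Condition (C2) is absent from the statement because, for large $K$, we have $\epsilon\ge1$ whenever it fails. A union bound gives the consequence for tuning.

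**Corollary.** *Let $\hat\lambda$ minimize (2) over a finite set $\Lambda\subset(0,\infty)$. Let $\bar d$ be the largest value of $d$ on $\Lambda$, and $\bar\epsilon$ the corresponding value of $\epsilon$. With probability at least $1-|\Lambda|\bar\epsilon$,*
$$T_{\hat\lambda}\le\min_{\lambda\in\Lambda}T_\lambda+2\bar\epsilon\bar d.$$

## 5. Examples

### 5.1. Sparse graphs

A standard argument (Rothman et al. 2008) bounds $d$. We use the original coordinates here. Suppose that $q\le n^2$, $\Sigma_{aa}\le1$ and $\|\Sigma^{-1}\|\le\kappa$. Suppose that $\Sigma^{-1}$ has $s$ nonzero entries, at most $h$ in each row, and let
$$K\sqrt{\log n/n}\le\lambda\le1/(4\kappa h).$$
Put $D=\hat C-\Sigma^{-1}$ and $L=T/n$, and let $M$ contain the signs of $D$ on the true support. When all entries of $S-\Sigma$ are at most $\lambda/2$ in absolute value, the optimality of $\hat C$ and (14) in the appendix give
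$$L+\lambda|D|_1/2\le2\lambda\langle M,D\rangle\le4\lambda\kappa\sqrt{sL}+2\lambda\kappa hL.$$
Thus $T+|\Omega|\lesssim n\lambda^2\kappa^2s$. The complementary event contributes $O(1)$ to the expectations, since $\|\hat C\|\le q/\lambda$ and $T,\Omega$ have polynomially bounded second moments.

For $\lambda$ of order $\sqrt{\log n/n}$, we obtain $d\lesssim n+\kappa^2s\log n$. Theorem 2 therefore covers graphs with nearly $n^2$ vertices and edges, without irrepresentability or an upper bound on $\|\Sigma\|$.

### 5.2. The order $n^2$ is sharp

Let $\Sigma=I$ and $q/n\to a\in(0,1)$, and let $\lambda\to0$ sufficiently fast. Then $\hat C$ is arbitrarily close to $S^{-1}$, and $d$ is of order $a^2n^2/(1-a)$. At $\hat C=S^{-1}$ we have $2\tau=q(q+1)$, whereas
$$\Omega=n(\operatorname{tr}S^{-1}+\operatorname{tr}S-2q)=\frac{q^2}{1-a}\{1+o_P(1)\}.$$
The error of the AIC is thus a fixed fraction of $d$, however small $a$ is. The range in Theorem 2 can be enlarged only by a logarithmic factor.

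Some restriction on the candidates in the corollary is also unavoidable. If $q>n$, then $\log\det W\to-\infty$ as $\lambda\to0$, and so $\mathrm{AIC}_\lambda\to-\infty$ by (R2).

### 5.3. A penalty that is not polyhedral

By (R2), $\tau$ is the trace of the linear map $D\mapsto-(\partial\hat C/\partial S)[SDS]$. This defines the criterion for other convex penalties.

Let $\Sigma=I$ and $q=9n$, and replace the penalty by the constraint $(1-n^{-1/2})I\preceq C\preceq I$. With probability tending to one, the nonzero eigenvalues of $S$ exceed $3$. Then $\hat C=I-n^{-1/2}P_S$, where $P_S$ projects onto the range of $S$. Perturbations of the form $SDS$ leave this range unchanged, so $\tau=0$. However,
$$\Omega=\sqrt n(\operatorname{tr}S-n)=8n^{3/2}\{1+o_P(1)\},$$
and $d$ is of order $n^{3/2}$. The criterion misses the entire bias although $d\ll n^2$. Convexity alone therefore cannot explain Theorem 2.

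## 6. Extensions

### 6.1. Other polyhedral penalties

Suppose that the penalty is a norm of the form $\lambda\sum_{a\le M}|\langle A_a,C\rangle|$, with symmetric $A_a$ and $M\le n^{10}$. This includes weighted penalties and fused penalties with an $\ell_1$ term. Define the active space by the constraints $\langle A_a,D\rangle=0$ for those $a$ with $\langle A_a,\hat C\rangle=0$.

The proofs of (R1) and (R2) apply with the forms $\langle A_a,\cdot\rangle$ in place of the entries, and with $2M$ products. No other step uses the form of the penalty, so Theorem 2 continues to hold.

### 6.2. Linear programs

Let $Y$ and $\Gamma$ be as in Section 3. Let $\mathcal P\subset\mathbb S$ be a linear image of a polytope with $M$ facets, with diameter $R$, and let $h(y)=\max_{x\in\mathcal P}\langle x,y\rangle$. Linear programming duality (Yannakakis 1991) gives
$$h(y)-\langle x,y\rangle=\sum_{a\le M}c_a(x)s_a(y)\qquad(x\in\mathcal P)$$
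with nonnegative factors. Normalizing $\sup c_a=1$, we have $s_a(y)\le R|y|$.

Take $x$ to be a maximizer at $Y$ and $y=\Gamma$, and apply $\mathcal T$ to the functions of $Y$. By Theorem 1,
$$\mathrm Eh(\Gamma)-\rho\,\mathrm Eh(Y)=\sum_a\mathrm E(s_a\mathcal Tc_a)\ge-MNRe^{-k}.$$
Next take $x$ to be a maximizer at $\Gamma$ and $y=Y$, and truncate $s_a$ at $KkNR$. This gives
$$\mathrm Eh(Y)-\rho\,\mathrm Eh(\Gamma)\ge-KkMNRe^{-k}.$$
Since $R\lesssim\mathrm Eh(\Gamma)$, choosing $k$ of order $\log(2MNm)$ proves the following.

**Theorem 3.** *If $\delta=K\{\log(2MNm)\}^{5/2}m^{-1/6}\le1/2$, then*
$$|\mathrm Eh(Y)-\mathrm Eh(\Gamma)|\lesssim\delta\,\mathrm Eh(\Gamma).$$

Gaussian approximations for maxima (Chernozhukov, Chetverikov and Kato 2013) depend on the logarithm of the number of vertices of $\mathcal P$. Theorem 3 depends only on the logarithm of the size of the program, and a program of size $M$ can have exponentially many vertices.

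## 7. Discussion

We have shown that a bias correction derived for a fixed dimension remains valid for the graphical Lasso until the effective number of parameters is nearly $n^2$, whatever the covariance matrix. In this range the sample covariance matrix is singular and far from Gaussian. The correction survives because the estimator is governed by polynomially many inequalities, which is too few to exploit the difference.

The result has limits. The error is measured against $d$, so the corollary gives efficiency only when $|\Lambda|\bar\epsilon\to0$ and $\bar\epsilon\bar d$ is small relative to the best loss. The exponent $1/1000$ has not been optimized, and the theorem locates a threshold rather than giving a numerical guarantee. Section 5.2 shows that the exponent cannot exceed $1/2$.

Our argument also uses the rotational symmetry of a Gaussian sample. An analogue of Theorem 1 for discrete exponential families would be a first step toward the same conclusion for models such as the Ising model.

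## Appendix

### Proof of (R1) and (R2)

In the original coordinates, the optimality condition is $W-S=\lambda E$, where $|E_{ab}|\le1$ and $E_{ab}=\operatorname{sgn}\hat C_{ab}$ on the support. Hence $\operatorname{tr}(S\hat C)+\lambda|\hat C|_1=q$, and the minimum in (1) is $q+\log\det W$.

The left side of (R1) is the objective at $(S',\hat C)$ minus its minimum. It therefore equals the term in braces plus
$$\sum_{a,b}\lambda\{(\hat C_{ab})_+(1-E'_{ab})+(\hat C_{ab})_-(1+E'_{ab})\}.$$
Adding the same identity with $S$ and $S'$ exchanged gives the inequality in (R1).

Since $W,W'\succeq(\lambda/q)I$, that inequality shows that $\hat C$ is Lipschitz in $S$. A Lipschitz function has zero gradient almost everywhere on its zero set, so $\mathrm d\hat C$ lies in the active space almost everywhere. On the support, $W-S$ is locally constant. Thus $\langle D_j,\mathrm dS\rangle=-\operatorname{tr}(D_jW\,\mathrm d\hat C\,W)$, which is the stated derivative. The formula for $\mathrm d\psi$ follows from (R1).

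Finally, extending $\{D_j\}$ to a basis of all symmetric matrices gives
$$2\tau\le\{\operatorname{tr}(S\hat C)\}^2+\operatorname{tr}(S\hat CS\hat C)\le2q^2.$$

### Proof of (R3)

Since $\mu-1-\log\mu\ge(\sqrt\mu-1)^2$, the matrix $R=\hat C^{1/2}-I$ satisfies
$$\Delta=2R+R^2,\qquad|R|^2\le T/n.\tag{14}$$
This gives both bounds for $\Delta$.

Let $\Omega_1=n\langle I-S,\Delta-\mathrm E\Delta\rangle$, which has mean $\mathrm E\Omega$. Averaging the inequality in (R1) over an independent $S'$ gives $\Omega_1+\mathrm E\Omega\ge0$. Therefore $\mathrm E\Omega\ge0$ and $\mathrm E|\Omega_1|\le3\mathrm E\Omega$. Also $\|\Omega-\Omega_1\|_2=\sqrt{2n}\,|\mathrm E\Delta|\lesssim d$.

### Proof of (R4)

Write $a_1=|S^{1/2}\Delta S^{1/2}|$ and $a_2=|S^{1/2}\Delta|$. Represent $S$ as $X^{\mathrm T}(I-uu^{\mathrm T})X/n$, where $X$ is an $(n+1)\times q$ standard Gaussian matrix and $u$ is an independent uniform unit vector. Then $z=X^{\mathrm T}u$ is standard Gaussian and independent of $S$.

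Put $M=X\Delta X^{\mathrm T}/n$ and $E=uu^{\mathrm T}-I/(n+1)$. We have
$$\langle M,E\rangle=(z^{\mathrm T}\Delta z-\operatorname{tr}\Delta+\Omega/n)/(n+1),$$
whose $L^1$ norm is $\lesssim d/n^2$ by (R3).

Let $u'$ be an independent copy of $u$, with the same $X$. By (R1), the variable $\psi-\psi'-\langle M,E'-E\rangle$ is nonnegative. Its mean is $\mathrm E\langle M,E\rangle$. Averaging it over $u'$ shows that $\|\psi-\mathrm E(\psi\mid X)\|_1\lesssim d/n^2$. Hence $\|\langle M,E'\rangle\|_1\lesssim d/n^2$.

Let $M_0$ be the traceless part of $M$. Writing $u'$ as a normalized Gaussian vector and using the equivalence of moments of a second-order chaos, we get $\mathrm E(|\langle M,E'\rangle|\mid M)\gtrsim|M_0|/n$. Thus $\mathrm E|M_0|\lesssim d/n$. Moreover, $\operatorname{tr}M=\operatorname{tr}\Delta-\Omega/n+z^{\mathrm T}\Delta z/n$ has $L^1$ norm $\lesssim d/\sqrt n$. Therefore $\mathrm Ea_1\le\mathrm E|M|\lesssim d/n$.

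For $a_2$, we use $\Delta^2\preceq2R^2+2\hat C^{1/2}R^2\hat C^{1/2}$ and $\|S^{1/2}\hat CS^{1/2}\|\le\min(q,\|S\|+a_1)$. These give
$$a_2^2\le2\{\|S\|+\min(q,\|S\|+a_1)\}T/n.\tag{15}$$
Since $\mathrm E\|S\|\lesssim1+q/n$, the Cauchy-Schwarz inequality completes the proof.

### Proof of (R5)

Let $g^+=(g^{\mathrm T}g)^{-1}g^{\mathrm T}$. We use standard bounds for Gaussian singular values (Davidson and Szarek 2001; Chen and Dongarra 2005). The bounds
$$\|g^+\|\lesssim N^{-1/2},\qquad\|B-I\|\lesssim\sqrt{N/Q},\qquad\|B^{-1}\|\lesssim1\tag{16}$$
hold in $L^{2k}$, and also outside an event of probability $Ke^{-n/K}$. In $L^{2k}$ we further have $\|N(g^{\mathrm T}g)^{-1}-I\|\lesssim\sqrt{m/N}$.

Given $g$, choose coordinates in which $\Pi$ projects onto the first $n$ axes. This does not change the laws of $U$ and $H$. With the corresponding blocks, $S=U_1^{\mathrm T}B_{11}U_1/n$. By the polar decomposition, $B_{11}^{1/2}U_1$ consists of $q$ columns of an $n\times Q$ standard Gaussian matrix. This proves the first assertion.

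Let $|v|=1$. We have $\langle v,\xi_1\rangle=\langle\Pi v\Pi-v,G\rangle$ and $|\Pi v\Pi-v|\le2|vg|\,\|g^+\|$. Hypercontractivity gives $\|\langle v,\xi_1\rangle\|_k\lesssim k^{3/2}\sqrt{m/N}$.

The matrix $\xi_2$ is the traceless part of $-(NP-gg^{\mathrm T})/\sqrt{2m}$. For traceless $v$,
$$\langle v,NP-gg^{\mathrm T}\rangle=\langle g^{\mathrm T}vg,\,N(g^{\mathrm T}g)^{-1}-I\rangle.$$
The Euclidean norms of the two factors are $\lesssim km$ and $\lesssim m/\sqrt N$ in $L^{2k}$. Hence $\|\langle v,\xi_2\rangle\|_k\lesssim km^{3/2}/\sqrt N$. Both bounds suffice, because $k\le m\le n^{1/4}$.

### Proof of (R6)

We keep the block notation of the preceding proof and work on the event in (16). Its complement contributes negligibly to the expectations below, by $a_1\le q+|S|$, (15) and the Cauchy-Schwarz inequality. Since $d_1\ge d/\gamma$, a bound in expectation in terms of $d$ gives the same bound in terms of $d_1$ outside probability $\gamma$. In particular, we may assume $|\Omega|\le d_1$ and $\|S\|\le d_1/n$.

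*Bound for $x$.* Condition on $g$, $H$ and the first $n$ rows of the orthogonal matrix. The next $m$ rows form a uniform frame in a space of dimension $Q-n$. Thus each row of $U_2$ has second moment matrix
$$(QI-U_1^{\mathrm T}U_1)/(Q-n)\preceq2I.\tag{17}$$
We have $|x_{11}|\lesssim a_1$. By (17), the conditional means of $|x_{12}|$ and $|x_{22}|$ are $\lesssim\sqrt{m/n}\,a_2$ and $\lesssim m\|\Delta\|_*/n$. So $\mathrm E|x|\lesssim d/n$ by (R3) and (R4).

*Bound for $\phi$.* We have $\mathrm d\psi=\langle x,\mathrm d(\Pi B\Pi)\rangle$, and $\mathrm dP$ is $\Pi\,\mathrm dg\,g^+$ plus its transpose. Therefore
$$|\nabla_H\psi|\lesssim|x_{11}|/\sqrt Q,\qquad|\nabla_g\psi|\lesssim\|g^+\|\{|x_{11}|\,\|B-I\|+|x_{12}|\,\|B\|\}.$$
Both have mean $\lesssim\sigma d/n$. The Gaussian inequality $\mathrm E|f-\mathrm Ef|\lesssim\mathrm E|\nabla f|$ (Pisier 1986), applied given $U$, yields $\mathrm E|\phi|\lesssim d/n$.

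*Bound for $R_1$.* We use a Gaussian change of variables in the manner of Ramer (1974). Fix $U$ and $g$, and let $H_1$ denote the first $n$ rows of $H$. Put $a=Kd_1/n$. Let $\mathcal H$ be the set of $H_1$ for which
$$\|B_{11}-I\|\le K\sqrt{n/Q},\qquad|x_{11}|\le a,\qquad\|U_1\hat CU_1^{\mathrm T}/n\|\le a,\qquad\tau\le d_2.$$
Its complement has unconditional probability at most $\mathrm P(\tau>d_2)+K\gamma$.

Define $F(H_1)=x_{11}H_1$ and $e_j=U_1D_jU_1^{\mathrm T}/n$. By (R2), almost everywhere
$$\nabla F=x_{11}\otimes I_Q-\mathcal S,\qquad\mathcal S=\frac2Q\sum_j(e_jH_1)\otimes(e_jH_1)\succeq0.$$
It follows that $\langle H_1,F\rangle-\operatorname{div}F=\operatorname{tr}\mathcal S-R_1$. Since $\operatorname{tr}\mathcal S=2\sum_j\operatorname{tr}(e_jB_{11}e_j)$ and $\tau=\sum_j\operatorname{tr}(e_jB_{11}e_jB_{11})$, on $\mathcal H$ we have
$$|\operatorname{tr}\mathcal S-2\tau|\lesssim d_2\sqrt{n/Q}.$$

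For two points of $\mathcal H$ and any symmetric $D$,
$$|U_1DU_1^{\mathrm T}/n|^2\le a^2\operatorname{tr}(DWDW').\tag{18}$$
Taking the two points equal gives $\|\mathcal S\|\lesssim a^2$. Hence $|F|^2+|\nabla F|^2\le v_0$ on $\mathcal H$, where $v_0=Ka^2(Q+d_2)$.

For $|s|\le1/(Ka^2)$, the map $H_1\mapsto H_1+sF(H_1)$ is injective on $\mathcal H$. Indeed, suppose that two points have the same image, and put $E=x_{11}-x'_{11}$. Then $|H_1-H_1'|\lesssim|s|\sqrt Q\,|E|$. By (18) and (R1),
$$|E|^2/a^2\le-\langle E,B_{11}-B'_{11}\rangle\lesssim|s|\,|E|^2.$$
So $E=0$ and $H_1=H_1'$.

On $\mathcal H$ we also have $\log\det(I+s\nabla F)\ge s\operatorname{div}F-s^2|\nabla F|^2$. The image of $\mathcal H$ has Gaussian measure at most one, so the area formula gives
$$\mathrm E\,1_{\mathcal H}\exp\{-s(\operatorname{tr}\mathcal S-R_1)-s^2v_0\}\le1.$$
Using both signs of $s$, we get $|\operatorname{tr}\mathcal S-R_1|\lesssim\sqrt{kv_0}+ka^2$ on $\mathcal H$, outside probability $2e^{-k}$. Substituting $Q$ and $a$, and using $m^2\le n$ and $md_1\le n^2$, gives $|R_1-2\tau|\lesssim k\sqrt{d_1d_2/m}$.

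*Bound for $R_2$.* By definition,
$$R_2=N\{\operatorname{tr}(U_2\Delta U_2^{\mathrm T})/m-\operatorname{tr}x_{11}\},\qquad\operatorname{tr}\Delta-\operatorname{tr}x_{11}=\Omega/n-R_1/Q.$$
Under the conditioning used for (17), the mean of $R_2$ is therefore
$$\frac{NQ}{n(Q-n)}\Big(\Omega-\frac{nR_1}Q\Big).$$
When $|\Omega|\le d_1$ and $|R_1|\lesssim d_2$, this differs from $\Omega$ by $\lesssim md_1/n\le d_1/\sqrt m$.

Each of the $m$ quadratic forms in $\operatorname{tr}(U_2\Delta U_2^{\mathrm T})$ has conditional variance $\lesssim|\Delta|^2$. Their covariances are nonpositive, because they are exchangeable and their sum over a complete frame is constant. Thus $R_2$ differs from its conditional mean by $\lesssim N\,\mathrm E|\Delta|/\sqrt m\lesssim d/\sqrt m$ in $L^1$. Markov's inequality completes the proof.
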